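# Tree-compositions by shrinking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank and Király proved that, for a non-empty proper subset $Z$ of a finite set, every crossing $Z$-separating family includes a tree-composition of $Z$. We prove this by a single short induction that builds the tree directly. The tree-composition formula for the full truncation of a crossing submodular function with non-empty base-polyhedron thus gets a self-contained proof. On an $n$-element ground set, the construction needs at most $n-1$ calls to an oracle for the smallest member separating a given pair.

*Keywords:* Base-polyhedron, Crossing family, Submodular function, Tree-composition

## 1. Introduction

If the base-polyhedron $B(b)$ of a crossing submodular function $b$ is non-empty, then it is also the base-polyhedron of exactly one fully submodular function, the *full truncation* $b^{\downarrow}$ of $b$ [4,7]. Frank [5] expressed $b^{\downarrow}$ in terms of $b$ as follows. (The terminology is explained in Section 2 and at the start of Section 3.)

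**Theorem 1.1.** *Suppose that $b:2^V\to\mathbb R\cup\{\infty\}$ is crossing submodular, $b(\emptyset)=b(V)=0$ and $B(b)\neq\emptyset$. Then every non-empty $Z\subseteq V$ satisfies*

$$b^{\downarrow}(Z)=\min\Big\{\sum_{X\in\mathcal T}b(X):\ \mathcal T\text{ is a tree-composition of }Z\Big\}.\tag{1}$$

Frank's proof used uncrossing. Frank and Király [6] later deduced (1) from their structural theorem that a crossing $Z$-separating family includes a tree-composition of $Z$, where $\emptyset\ne Z\subset V$. They prove that theorem in two stages. First, they form a hypergraph of minimal separating sets for each element outside $Z$, and show by a case analysis that the components meeting $Z$ form a cross-free family. Second, they take a minimal separating subfamily, represent it by a tree using a lemma of Edmonds and Giles [3], and show that minimality forces the tree to have the required shape.

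In Section 3 both stages are replaced by one induction. Either a star is the desired tree, or the problem splits at one element into smaller problems, whose trees are glued together at that element. There is no uncrossing, no intermediate cross-free family, and no appeal to the representation lemma.

In Section 4 we derive Theorem 1.1. The reduction through tight sets is that of [6], arranged so that no theorem on submodular functions has to be quoted. The only outside fact we use is that a linear function bounded above on a non-empty polyhedron attains its maximum. In Section 5 we show that the induction needs at most $|V|-1$ calls to the oracle that the construction of [6] calls $O(|V|^2)$ times. For applications of (1) to orientations we refer to [5,6].

Shrinking one side of a cut in order to build a tree recursively is an old idea, used by Gomory and Hu [9]. Related decompositions were given by Cunningham [1] for submodular functions, by Gabow [8] for crossing families, and recently by Liu and Silina [11] for tight dicuts. Our contribution is the particular splitting step that makes this idea produce a tree-composition.

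## 2. Preliminaries

The ground set $V$ is finite, and $\subset$ denotes proper inclusion. Sets $X,Y\subseteq V$ *cross* if none of $X\cap Y$, $X-Y$, $Y-X$ and $V-(X\cup Y)$ is empty. A family is *cross-free* if no two of its members cross. It is *crossing* if it contains the intersection and the union of any two members that cross. Since nested pairs cause no difficulty, a crossing family $\mathcal F$ satisfies

$$X,Y\in\mathcal F,\quad X\cap Y\ne\emptyset,\quad X\cup Y\neq V\quad\Longrightarrow\quad X\cap Y,\ X\cup Y\in\mathcal F.\tag{2}$$

Let $\emptyset\neq Z\subset V$. A *$Z$-tree* on $V$ is a directed tree whose nodes are the (non-empty) classes of a partition of $Z$ and of a partition of $V-Z$, and in which every edge leads from a class in $V-Z$ to a class in $Z$. Deleting an edge $e$ leaves two components. The edge *represents* the union of the nodes in the component containing its head. The family represented by the edges of a $Z$-tree is a *tree-composition of $Z$*. The *tree-compositions of $V$* are the partitions of $V$ and the *co-partitions*, which arise by complementing each class of a partition.

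This is the tree description from [6, Section 2], where tree-compositions are introduced, equivalently, as special cross-free double-partitions. Both properties can be read off the tree. Any two edges have a pair of disjoint sides, so the family is cross-free. For each node $U\subseteq Z$, the tail sides of the edges entering $U$ partition $V-U$, and this is the defining property of a double-partition.

In a $Z$-tree, the two ends of an edge $e$ lie on the same side of every other edge. So the head of $e$ is included in exactly one more represented set than its tail. As the tree is connected, there is an integer $\Delta(\mathcal T)$ such that the tree-composition $\mathcal T$ covers each element of $V-Z$ exactly $\Delta(\mathcal T)$ times and each element of $Z$ exactly $\Delta(\mathcal T)+1$ times. Such an integer clearly exists for $Z=V$ as well. Writing $\widetilde x(X):=\sum_{v\in X}x(v)$, we obtain

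$$\sum_{X\in\mathcal T}\widetilde x(X)=\widetilde x(Z)+\Delta(\mathcal T)\,\widetilde x(V)\qquad(x\in\mathbb R^V).\tag{3}$$

Our set-functions $h:2^V\to\mathbb R\cup\{\infty\}$ have $h(\emptyset)=0$ and $h(V)<\infty$. We call $h$ *fully submodular* if

$$h(X)+h(Y)\ge h(X\cap Y)+h(X\cup Y)\tag{4}$$

for all $X,Y\subseteq V$, and *crossing submodular* if (4) holds whenever $X$ and $Y$ cross. The *base-polyhedron* of $h$ is

$$B(h):=\{x\in\mathbb R^V:\ \widetilde x(V)=h(V),\ \widetilde x(X)\le h(X)\text{ for all }X\subseteq V\}.$$

## 3. Tree-compositions in crossing families

A set $X$ is a *$z\bar s$-set* if $z\in X$ and $s\notin X$. A family is *$Z$-separating* if it has a $z\bar s$-set among its members for all $z\in Z$ and $s\in V-Z$.

**Theorem 3.1** (Frank and Király [6, Theorem 3.5]). *Let $\emptyset\ne Z\subset V$. Every crossing $Z$-separating family $\mathcal F\subseteq 2^V$ includes a tree-composition of $Z$.*

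**Proof.** We use induction on $|V|$. The sets $V-s$ $(s\in V-Z)$ form a tree-composition of $Z$, given by the star with centre $Z$ and leaves $\{s\}$. If they all belong to $\mathcal F$, as they must when $|V|=2$, we are done. So choose $r\in V-Z$ with $V-r\notin\mathcal F$.

Let $A_1,\dots,A_k$ be the maximal members of $\mathcal F$ among those that avoid $r$ and meet $Z$. They cover $Z$ because $\mathcal F$ is $Z$-separating, and they are pairwise disjoint by (2).

*Shrinking.* Fix $i$, and shrink $V-A_i$ to the single element $r$. The new ground set $V_i:=A_i\cup\{r\}$ is smaller than $V$, since $A_i\ne V-r$. For $Y\subseteq V_i$, let $\widehat Y$ be its preimage in $V$. Thus $\widehat Y=Y$ if $r\notin Y$, and $\widehat Y=Y\cup(V-A_i)$ if $r\in Y$. Taking preimages preserves unions, intersections and crossing, so

$$\mathcal F_i:=\{Y\subseteq V_i:\ \widehat Y\in\mathcal F\}$$

is a crossing family on $V_i$.

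It is also $(Z\cap A_i)$-separating. Indeed, let $z\in Z\cap A_i$. Then $A_i$ is a $z\bar r$-set in $\mathcal F_i$. For $s\in A_i-Z$, take a $z\bar s$-set $X\in\mathcal F$. If $X\cup A_i\neq V$, then $X\cap A_i\in\mathcal F_i$ by (2). If $X\cup A_i=V$, then $(X\cap A_i)\cup\{r\}\in\mathcal F_i$, since its preimage is $X$. In both cases $\mathcal F_i$ contains a $z\bar s$-set.

By induction, there is a $(Z\cap A_i)$-tree $T_i$ on $V_i$ whose edges represent members of $\mathcal F_i$.

*Gluing.* Merge the nodes of $T_1,\dots,T_k$ that contain $r$ into one node, and add to it all elements outside $A_1\cup\dots\cup A_k$. The sets $A_i$ are disjoint and cover $Z$, so the result is a $Z$-tree $T$ on $V$. Suppose that an edge represents $Y$ in $T_i$. In $T$, all of $V-A_i$ lies on the same side of this edge as $r$, so the edge now represents $\widehat Y\in\mathcal F$. □

The characterization that forms the second stage of the proof in [6] is now a consequence.

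**Corollary 3.2** ([6, Theorem 3.3]). *Let $\emptyset\ne Z\subset V$. If a cross-free family is $Z$-separating and none of its proper subfamilies is, then it is a tree-composition of $Z$.*

**Proof.** A cross-free family is vacuously crossing, so it includes a tree-composition $\mathcal T$ of $Z$. For $s\in V-Z$ and $z\in Z$, the first edge on the tree path from the node of $s$ to the node of $z$ represents a $z\bar s$-set. Hence $\mathcal T$ is $Z$-separating, and so it is the whole family. □

## 4. The full truncation of $b$

Given a set-function $h$ and a vector $m\in B(h)$, call $X$ *$h$-tight* if $\widetilde m(X)=h(X)$. We need two standard observations.

**Claim 4.1.** *Let $m\in B(h)$.*

(a) *If $X$ and $Y$ are $h$-tight and satisfy (4), then $X\cap Y$ and $X\cup Y$ are $h$-tight.*

(b) *If $m$ maximizes $\sum_v c(v)x(v)$ over $B(h)$ and $c(z)>c(s)$, then some $z\bar s$-set is $h$-tight.*

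**Proof.** For (a), equality must hold throughout in

$$h(X)+h(Y)\ge h(X\cap Y)+h(X\cup Y)\ge\widetilde m(X\cap Y)+\widetilde m(X\cup Y)=\widetilde m(X)+\widetilde m(Y).$$

If (b) failed, then raising $m(z)$ and lowering $m(s)$ by a small $\varepsilon>0$ would give a better vector in $B(h)$. □

**Proof of Theorem 1.1.** Put $\mu(Z):=\sup\{\widetilde x(Z):x\in B(b)\}$. We show that both sides of (1) equal $\mu(Z)$. From $B(b^{\downarrow})=B(b)$, and from (3) with $\widetilde x(V)=0$, we get

$$\mu(Z)\le b^{\downarrow}(Z)\qquad\text{and}\qquad\mu(Z)\le\sum_{X\in\mathcal T}b(X)\tag{5}$$

for every tree-composition $\mathcal T$ of $Z$. Note that $\{Z\}$ is always a tree-composition of $Z$. Thus both sides of (1) are $\infty$ if $\mu(Z)=\infty$, and both are $0$ if $Z=V$.

In the remaining case, choose $m\in B(b)$ with $\widetilde m(Z)=\mu(Z)$. Apply Claim 4.1 with $c$ the characteristic vector $\chi_Z$. It shows that the $b$-tight sets form a crossing $Z$-separating family. By Theorem 3.1 this family includes a tree-composition $\mathcal T$ of $Z$, and (3) gives

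$$\sum_{X\in\mathcal T}b(X)=\sum_{X\in\mathcal T}\widetilde m(X)=\widetilde m(Z).\tag{6}$$

So the right side of (1) is $\mu(Z)$.

Claim 4.1 also applies to $h=b^{\downarrow}$. Part (b) gives a $b^{\downarrow}$-tight $z\bar s$-set $X_{zs}$ for all $z\in Z$ and $s\in V-Z$. By part (a), $Z=\bigcup_{z}\bigcap_{s}X_{zs}$ is $b^{\downarrow}$-tight. So the left side of (1) is $\mu(Z)$ as well. □

**Remark 4.2.** The existence and uniqueness of $b^{\downarrow}$ need not be quoted either. The proof shows that a fully submodular function with base-polyhedron $B(b)$ must equal $\mu$. Clearly $B(\mu)=B(b)$, so it remains to check (4) for $\mu$, and we may assume that $\mu(X)$ and $\mu(Y)$ are finite.

Let $m$ maximize $\widetilde x(X)+\widetilde x(Y)$ over $B(b)$, and let $Z$ be $X\cap Y$ or $X\cup Y$. We claim that $\mu(Z)=\widetilde m(Z)$. This is trivial if $Z$ is $\emptyset$ or $V$. Otherwise $c=\chi_X+\chi_Y$ satisfies $c(z)>c(s)$ for all $z\in Z$ and $s\notin Z$. Hence Claim 4.1 and Theorem 3.1 give (6) again, and the claim follows from (5). Therefore

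$$\mu(X\cap Y)+\mu(X\cup Y)=\widetilde m(X)+\widetilde m(Y)\le\mu(X)+\mu(Y).$$

**Remark 4.3.** Suppose that $b(V)$ is an arbitrary real number and $B(b)\ne\emptyset$. Applying Theorem 1.1 to $b-\widetilde x$ for some $x\in B(b)$, and using (3), yields (1) with $\Delta(\mathcal T)b(V)$ subtracted from each sum. Changing signs then gives the supermodular version [6, Theorem 4.2].

## 5. Algorithmic aspect

Let $\mathcal F$ and $Z$ be as in Theorem 3.1, and let $n:=|V|$. By (2), for $z\in Z$ and $s\in V-Z$ there is a unique largest and a unique smallest $z\bar s$-set in $\mathcal F$. As in Gusfield's version [10] of the Gomory–Hu algorithm, all oracle calls below are made on the original instance.

**Theorem 5.1.** *Let $\emptyset\ne Z\subset V$, and let $\mathcal F$ be crossing and $Z$-separating. Suppose that an oracle returns the largest $z\bar s$-set of $\mathcal F$ for given $z\in Z$ and $s\in V-Z$. Then a tree-composition of $Z$ in $\mathcal F$ can be found with at most $n-1$ oracle calls and $O(n^2)$ further steps. The same holds for an oracle returning the smallest $z\bar s$-set.*

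**Proof.** The shrinking and gluing steps of Theorem 3.1 are valid for any $r\in V-Z$. The condition $V-r\notin\mathcal F$ served only to make the ground sets smaller. In a subproblem $(V',Z',\mathcal F')$, we therefore split at any unmarked $r\in V'-Z'$, and mark $r$ in the resulting subproblems. Initially nothing is marked.

Each element of $V'$ stands for a class of elements of $V$, which is a singleton if the element is unmarked. Every marked $s$ satisfies $V'-s\in\mathcal F'$. This is true when $s$ is marked, since $V_i-r=A_i$, and it is inherited by each later subproblem containing $s$. So when all of $V'-Z'$ is marked, we may return the star.

To split at $r$, we repeatedly choose an element $z\in Z'$ not yet covered by the sets $A_i$ and find the largest $z\bar r$-set of $\mathcal F'$. For this, ask for the largest $z\bar r$-set $L$ of $\mathcal F$. If the class $C$ of a marked element is not included in $L$, then (2), applied to $L$ and $V-C\in\mathcal F$, gives $L-C\in\mathcal F$. Removing these classes one at a time leaves a member of $\mathcal F$, namely the union of all classes included in $L$. This is the preimage of the required set.

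An unmarked element passes to at most one subproblem, so there are at most $|V-Z|$ splits. The sets $Z'$ at the leaves of the recursion partition $Z$, so there are at most $|Z|$ leaves. Thus there are at most $n-1$ subproblems besides the original one. Each costs one oracle call and $O(n)$ further steps, gluing included.

If the oracle returns smallest sets, apply this algorithm to the family $\{V-X:X\in\mathcal F\}$ and the set $V-Z$, and reverse the edges of the resulting tree. □

In the setting of Theorem 1.1, suppose that we are given a vector $m\in B(b)$ maximizing $\widetilde m(Z)$, and that a smallest $b$-tight $z\bar s$-set can be computed in time $\vartheta$. Then a minimizer in (1) is found in time $O(n\vartheta+n^2)$. The bound in [6, Section 5] for this task is $O(n^2\vartheta+n^4)$. Neither bound includes the time needed to find $m$.
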